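# Implicit Regularization Can Minimize a Norm While Driving All Norms to Infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin and Cohen exhibited a matrix completion problem on which gradient flow over a matrix factorization drives all norms to infinity, and suggested that implicit regularization minimizes rank instead. Their problem has one unobserved entry. We ask what happens to the *other* unobserved entries when there are more. Replacing the off-diagonal entry of their construction by an arbitrary matrix completion problem, we prove that at depth 2, from every positive definite initialization of any scale, the inserted block converges to its *minimal Schatten-4/3 norm* completion. The whole matrix still diverges, but its nuclear norm is asymptotically the smallest that a positive semidefinite matrix with the same loss can have. Rank, in contrast, is not minimized: the effective rank can tend to half the dimension when the infimal rank is one. At depth $L$ the exponent becomes $4/(L+1)$. For almost all observations, once the loss is small, the block converges to a stationary point of that (quasi-)norm.

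## 1 Introduction

Overparameterized models can fit their training data in many ways, and the choice made by gradient-based optimization is known as its *implicit regularization*. In matrix factorization, two accounts of this choice have competed. Gunasekar et al. [7] conjectured that it minimizes nuclear norm. Razin and Cohen [18] argued for rank, on the basis of the completion problem

$$\begin{pmatrix} ? & 1\\ 1 & 0\end{pmatrix}. \tag{1}$$

They showed that if the determinant is positive at initialization, fitting the observations sends the unobserved entry to infinity. All norms then diverge, while the distance from rank one vanishes.

In (1), the diverging entry is the only prediction there is to make. Suppose there were others, which stay bounded. Divergence keeps the weights moving forever, so these predictions may drift far from wherever the early phase of training left them. *Where does the divergence take them?*

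We answer this question for the block version of (1), in which the entry $1$ is replaced by an arbitrary partially observed matrix. The answer turns out to be a norm minimizer.

**Main result (informally stated).** *At depth 2, for any observations and any positive definite initialization, the off-diagonal block converges to the completion minimizing $\sum_i\sigma_i^{4/3}$. At depth $L$, for almost all observations and provided the loss becomes small, it converges to a stationary point of $\sum_i\sigma_i^{4/(L+1)}$.*

The depth 2 statement requires no commutativity, restricted isometry or incoherence, and no limit in the initialization scale. It also changes the interpretation of (1). Within the positive semidefinite cone, which the flow cannot leave, low norm and low rank call for the same behavior on (1). In the block problem they conflict, and we show that the flow minimizes the norm.

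Section 2 reviews related work and Section 3 presents the model. Section 4 gives the results, and Section 5 summarizes. Complete proofs are in Appendix A.

## 2 Related work

Nuclear norm characterizations of matrix factorization are known for vanishing initialization under commuting measurements [7, 2], restricted isometry [12], and certain disconnected observation patterns [3]. Large initialization leads to a kernel regime instead [20]. Li, Luo and Lyu [13] refuted the general nuclear norm conjecture, and related vanishing initialization to greedy low-rank learning. The influence of initialization can be removed by modifying the algorithm, for example with weight decay [14]; see [10] for a related effect of label noise. Our results concern plain gradient flow from a fixed initialization. They rely on the block structure, but Theorem 1 places no condition on the inserted problem. We know of no earlier exact characterization of this kind.

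In classification, diverging weights lead to margin maximization [19, 15, 8]. Our Lemma 3 adapts the monotone normalized margin of Lyu and Li [15], and Lemma 4 follows their method of extracting approximately stationary points. The setting differs in that the square loss has finite minimizers, and the block of interest vanishes upon normalizing the matrix. The quantity $M$ that drives our analysis is a variant of the conserved quantities of [1, 5], which here is strictly increasing.

Divergence under the square loss is studied in [9, 16, 11]. In particular, Lau [11] obtains growth of order $t^{1/3}$ in a class of non-linear regression networks. The closest work is [18], which supplies problem (1), the notion of infimal rank, and convergence to zero loss on (1) at depth 2 from a scaled identity.

## 3 Deep matrix factorization

Given observations $\{b_{i,j}\}_{(i,j)\in\Omega}$ of a $d$-by-$d$ matrix, let

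$$\ell(W)=\tfrac12\sum_{(i,j)\in\Omega}(W_{i,j}-b_{i,j})^2 .$$

A depth $L\ge2$ factorization runs gradient flow on $\phi(W_1,\dots,W_L)=\ell(W_L\cdots W_1)$, with hidden dimensions at least $d$. As in [18], initialization is *balanced*: $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ for all $l$. By [1, Theorem 1], balancedness persists, and the *product matrix* $W=W_L\cdots W_1$ obeys

$$\dot W=-\sum_{l=0}^{L-1}(WW^\top)^{l/L}\,\nabla\ell(W)\,(W^\top W)^{(L-1-l)/L}. \tag{2}$$

We write $\ell(t)=\ell(W(t))$.

We assume throughout that **$W(0)$ is symmetric positive definite**. This includes the scaled identity initialization of [2] and [18, Proposition 4]. It does not include generic non-symmetric initialization. For $L=2$ and symmetric observations, (2) is, up to a factor of two in time, gradient flow on the factorization $W=AA^\top$ of [7, 13]. There the assumption holds for almost every square $A(0)$.

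We write $\|P\|_{S_p}=(\sum_i\sigma_i(P)^p)^{1/p}$ for the Schatten-$p$ (quasi-)norm, and $\|\cdot\|$ for the Frobenius norm. Following [18], the *effective rank* of a matrix is the exponential of the entropy of its singular values, normalized to sum to one. The *infimal rank* of a set is the least $r$ for which the set has distance zero from the matrices of rank at most $r$.

## 4 Divergence can minimize a norm

### 4.1 A block matrix completion problem

Fix an $n$-by-$m$ completion problem, with observed locations $\Lambda$. Let $\Pi_\Lambda$ set the entries outside $\Lambda$ to zero, and let $B=\Pi_\Lambda B\neq0$ hold the observed values. A *completion* is a matrix $P$ with $\Pi_\Lambda P=B$. With $d=n+m$, partition

$$W=\begin{pmatrix}X&P\\P^\top&E\end{pmatrix}. \tag{3}$$

We observe nothing in $X$, the values $B$ on $\Lambda$ in $P$ (and their mirror images), and zeros throughout $E$. Denote the set of matrices with zero loss by $\mathcal S$. Problem (1) is the case $n=m=1$, $B=1$.

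The flow stays symmetric positive definite (Lemma 2), so $W(t)$ has blocks $X(t),P(t),E(t)$ as in (3).

### 4.2 Depth 2 minimizes the Schatten-4/3 norm

The Schatten-4/3 norm is strictly convex, so a unique completion $P_*$ minimizes it.

**Theorem 1.** *Let $L=2$. For every $\Lambda$, every $B\ne0$ and every positive definite $W(0)$, the loss tends to zero, and as $t\to\infty$,*

$$P(t)\to P_*,\qquad (6t)^{-1/3}X(t)\to(P_*P_*^\top)^{2/3},\qquad (6t)^{1/3}E(t)\to(P_*^\top P_*)^{1/3}.$$

*Proof sketch (for complete proof see Subappendix A.3).* The product $\ell\cdot(\operatorname{tr}W)^2$ is nearly monotone, and therefore converges. This forces the flow to be approximately stationary for a trace-penalized loss at most times. Stationarity alone leaves room for low-rank saddle points. We exclude them by tracking $\log\det X$, which would grow too fast if the residual had a component outside the row space of the limit. The limiting residual is then a dual certificate, which identifies every limit point. ∎

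For example, insert $\begin{pmatrix}1&1\\1&?\end{pmatrix}$. Minimizing rank predicts $1$, and minimizing Frobenius norm predicts $0$. The minimizer $P_*$ is the cube of a symmetric matrix whose $(2,2)$ entry is zero. Solving for it shows that the flow predicts the real root of $x^3-2x^2+3x-1$, about $0.430$.

### 4.3 Norm is minimized, rank is not

**Corollary 1.** *In the setting of Theorem 1, the nuclear norm of $W(t)$ tends to infinity, yet*

$$\frac{\|W(t)\|_{S_1}}{\inf\{\|W'\|_{S_1}:\ W'\succeq0,\ \ell(W')\le\ell(t)\}}\longrightarrow1 .$$

**Corollary 2.** *In the setting of Theorem 1, suppose a rank one completion exists. Then $\mathcal S$ has infimal rank one, and positive semidefinite matrices of rank one attain arbitrarily small loss. Nevertheless:*

1. *Suppose that completion has no zero entries, and that $\Lambda$, viewed as a bipartite graph on all rows and columns, is connected but not complete. Then the distance of $W(t)$ from rank one tends to infinity.*
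2. *If $n=m$, $\Lambda$ is the diagonal and $B=I$, then the effective rank of $W(t)$ tends to $d/2$.*

Both corollaries are proven in Subappendix A.4. They hold however small the initialization is.

### 4.4 Depth lowers the exponent

For general depth, set

$$p=\frac4{L+1},\qquad \tau(t)=\big(2(L+1)t\big)^{1/(L+1)} .$$

The exponent has a simple interpretation. A singular value $\sigma$ of $P$ requires eigenvalues $x$ of $X$ and $e$ of $E$ with $xe\ge\sigma^2$. The first costs $x^{2/L}$ in squared weight norm, and the second costs $e^2$ in loss. The least total cost is proportional to $\sigma^{p}$.

**Definition 1.** A completion with compact singular value decomposition $U\Sigma V^\top$ is *$p$-stationary* if $U\Sigma^{p-1}V^\top+Z$ is supported on $\Lambda$ for some $Z$ with $U^\top Z=0$ and $ZV=0$.

This is the Lagrange condition for minimizing $\|\cdot\|_{S_p}$ among completions of the same rank.

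**Definition 2.** The observations $B$ are *regular* if there is $c_B>0$ such that

$$\|AP^\top\|+\|A^\top P\|\ge c_B\|A\|$$

for all $A$ supported on $\Lambda$ and all $P$ with $\|\Pi_\Lambda P-B\|\le c_B$.

**Proposition 1.** *For every $\Lambda$, Lebesgue-almost every $B$ is regular.*

The proof, in Subappendix A.5, is a Sard-type argument that allows $P$ to be unbounded.

**Theorem 2.** *Let $L\ge2$, let $B$ be regular, and let $W(0)$ be positive definite. Suppose $\ell(t_0)\le c_B^2$ for some $t_0$. Then the loss tends to zero, and there is a $p$-stationary completion $\bar P$ such that*

$$P(t)\to\bar P,\qquad \tau^{-L/2}X(t)\to(\bar P\bar P^\top)^{\frac L{L+1}},\qquad \tau^{L/2}E(t)\to(\bar P^\top\bar P)^{\frac1{L+1}},\qquad 2\tau^L\ell(t)\to\|\bar P\|_{S_p}^p .$$

*Proof sketch (for complete proof see Subappendix A.6).* Regularity controls the residual, so the monotonicity argument applies at every depth and yields a stationary limit point. The direction of the weights converges by [6], which fixes the limit of the rescaled $X$. Given that limit, the other two blocks are determined. ∎

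At depth 3, $p=1$ gives the nuclear norm. If $\bar P$ has rank $\min\{n,m\}$, then $Z=0$, so $\bar P$ is a minimal nuclear norm completion. Beyond depth 3 we obtain quasi-norms. We do not prove global optimality in general for $L\ge3$.

### 4.5 Convergence to zero loss

The loss hypothesis of Theorem 2 holds in the following cases.

**Proposition 2.** *Let $L\ge2$ and $W(0)=\alpha I$.*

1. *For any $B$ and $\eta>0$, if $\alpha$ is large enough then the loss falls below $\eta$.*
2. *For problem (1), the loss tends to zero for every $\alpha>0$.*

The proof is in Subappendix A.7. By the first part, Theorem 2 applies to all sufficiently large identity initializations, although large initialization is usually associated with the kernel regime. The second part extends [18, Proposition 4] to every depth. Since (1) is regular, its unobserved entry is asymptotic to $(2(L+1)t)^{L/(2L+2)}$.

## 5 Summary

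In the block version of the Razin–Cohen problem, the divergence of all norms is itself a source of regularization. At depth 2 it erases the initialization and selects the minimal Schatten-4/3 norm completion, even at the price of moving infinitely far from the infimal rank. At depth $L$ it selects a stationary point of the Schatten-$4/(L+1)$ (quasi-)norm.

Two questions remain open. One is whether the loss vanishes from every positive definite initialization when $L\ge3$. The other is whether depth 3 always reaches a global minimizer of the nuclear norm.

## A Deferred proofs

### A.1 Notations

Constants $C,c>0$ are independent of time and may change from line to line. Let $R=\Pi_\Lambda P-B$ and $J=\operatorname{diag}(I_n,-I_m)$. For symmetric $W$,

$$\ell=\|R\|^2+\tfrac12\|E\|^2,\qquad G:=\nabla\ell(W)=\begin{pmatrix}0&R\\R^\top&E\end{pmatrix},$$

$$GW=\begin{pmatrix}RP^\top&RE\\R^\top X+EP^\top&R^\top P+E^2\end{pmatrix}. \tag{4}$$

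In particular,

$$\operatorname{tr}(JGW)=-\|E\|^2. \tag{5}$$

Along the flow, define

$$Y=W^{2/L},\quad N=\operatorname{tr}Y,\quad M=\operatorname{tr}(JY),\quad g=(-\dot\ell)^{1/2},\quad \lambda=2\ell/N,$$

$$D=g^2-L\lambda\dot N+L\lambda^2N .$$

The loss is non-increasing, so $R$ and $E$ are bounded.

### A.2 Useful lemmas

**Lemma 1.** *Suppose the matrix (3) is positive semidefinite. Then the columns of $P$ lie in the range of $X$, its rows lie in the range of $E$, and*

$$\|P\|_{S_p}^4\le(\operatorname{tr}W^{2/L})^L\,\|E\|^2 .$$

*If $X\succeq\beta I$ with $\beta>0$, then $\|X^{-1}P\|_{op}\le(\|E\|/\beta)^{1/2}$.*

*Proof.* We have $P=X^{1/2}KE^{1/2}$ with $\|K\|_{op}\le1$ [4, Section 1.3]. This gives the range inclusions and the last claim. Hölder's inequality for Schatten (quasi-)norms, with $1/p=L/4+1/4$, gives $\|P\|_{S_p}^4\le(\operatorname{tr}X^{2/L})^L\|E\|^2$. Finally, $\operatorname{tr}X^{2/L}\le\operatorname{tr}W^{2/L}$ by eigenvalue interlacing. ∎

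**Lemma 2.** *The flow exists for all $t\ge0$, and $W(t)$ is symmetric positive definite. Moreover:*

*(a) $\dot Y=-(GW+WG)$, $\ \dot M=2\|E\|^2$, $\ 0\le N-M=2\operatorname{tr}Y_{22}\le C\ell^{1/L}$, and $N\le C(1+t)$, where $Y_{22}$ is the bottom-right block of $Y$;*

*(b) $\|GW^{1-1/L}\|\le g$ and $\|GW\|\le g\sqrt N$;*

*(c) $D\ge0$, $\ \|GW+\lambda Y\|\le\sqrt{DN}$, and $g\le\sqrt D+\lambda\sqrt{LN}$.*

*Proof.* The squared speed of the weights has integral at most $\ell(0)$, which rules out escape in finite time. The determinant of $W$ keeps its sign [18, Lemma 6]. On invertible matrices, (2) is smooth and commutes with transposition, because the observations are symmetric. So $W(t)$ is symmetric by uniqueness, and positive definite by continuity. In particular $E\succ0$ and $\ell>0$.

(a) Balancedness gives $Y=W_LW_L^\top$, and gradient flow gives $\dot W_LW_L^\top=-GW$. This proves the formula for $\dot Y$, and (5) gives the one for $\dot M$. Jensen's inequality gives $Y_{j,j}\le W_{j,j}^{2/L}$ for every diagonal entry, which bounds $\operatorname{tr}Y_{22}$. Since $\dot M$ and $N-M$ are bounded, $N\le C(1+t)$.

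(b) On symmetric matrices define the inner product

$$\langle A,A'\rangle_W=\sum_{l=0}^{L-1}\operatorname{tr}(AY^lA'Y^{L-1-l}).$$

Then $\langle A,A\rangle_W=\sum_l\|Y^{l/2}AY^{(L-1-l)/2}\|^2$. Keeping the term $l=0$ and using $\|W^{1/L}\|_{op}^2\le N$,

$$\langle A,A\rangle_W\ge\|AW^{1-1/L}\|^2\ge\|AW\|^2/N. \tag{6}$$

By (2), $g^2=\langle G,G\rangle_W$. Take $A=G$ in (6).

(c) Let $H=W^{2/L-1}$. Then $\langle G,H\rangle_W=L\operatorname{tr}(GW)=-L\dot N/2$ and $\langle H,H\rangle_W=LN$. Hence $D=\langle G+\lambda H,G+\lambda H\rangle_W$. Apply (6) and the triangle inequality. ∎

The next three lemmas assume that, for all large $t$,

$$\|R\|\le C\big(g\sqrt N+\|E\|^{3/2}\big). \tag{7}$$

We verify (7) separately for each theorem.

**Lemma 3.** *Under (7), there is $\nu>0$ such that $N/\tau\to\nu$ and $2\tau^L\ell\to\nu$. Moreover, $\delta:=\tau^L\sqrt{DN}$ satisfies $\int_1^\infty\delta^2\,dt/t<\infty$.*

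*Proof.* *The loss vanishes.* By (5) and Lemma 2(b), $\|E\|^2\le Cg\sqrt N$. Multiply (7) by $\|R\|$ and use boundedness of $R$ and $E$:

$$\|R\|^2\le Cg\sqrt N+\tfrac12\|R\|^2+C\|E\|^2 .$$

Together these give

$$\ell\le Cg\sqrt N. \tag{8}$$

Thus $\frac d{dt}(1/\ell)=g^2/\ell^2\ge c/(1+t)$, and $\ell\to0$.

Since $\|P\|_{S_p}\ge\|P\|\ge\|B\|-\|R\|$, Lemma 1 gives $\liminf 2\ell N^L\ge\|B\|^4>0$. So $N\to\infty$, and $M/N\to1$ by Lemma 2(a). From now on take $t$ large enough that $M>0$.

*The residual is integrable.* By (7) and (8),

$$\frac{\|R\|^2}N\le Cg^2+C\frac{\ell^{3/2}}N\le C\frac{g^2}{\sqrt\ell}=-2C\frac d{dt}\sqrt\ell .$$

Hence

$$\int^\infty\|R\|^2/N\,dt<\infty. \tag{9}$$

*A nearly monotone quantity.* Let $\mu=\log(\ell N^{2L}M^{-L})$, which is bounded below by the above. By definition,

$$D/\ell=-\dot\ell/\ell-2L\dot N/N+4L\ell/N .$$

Substituting $4\ell=\dot M+4\|R\|^2$, and using $\dot M\ge0$ and $N\ge M$,

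$$\dot\mu=-\frac D\ell+L\dot M\Big(\frac1N-\frac1M\Big)+\frac{4L\|R\|^2}N\le-\frac D\ell+\frac{4L\|R\|^2}N .$$

By (9), $\mu$ converges and $\int^\infty D/\ell\,dt<\infty$. Define $\nu>0$ by $2\ell N^L\to\nu^{L+1}$.

*Rates.* We have

$$\frac d{dt}M^{L+1}=2(L+1)\nu^{L+1}+o(1)-4(L+1)M^{L+1}\frac{\|R\|^2}M .$$

The function $\|R\|^2/M$ is integrable and $M$ increases to infinity. Splitting the integral at a large fixed time therefore shows that the last term integrates to $o(M(t)^{L+1})$. Hence $M^{L+1}\sim2(L+1)\nu^{L+1}t$, which gives both limits. These imply $\delta^2/t\le CD/\ell$, proving the last claim. ∎

Rescale the blocks as

$$\hat X=\tau^{-L/2}X,\qquad\hat E=\tau^{L/2}E,\qquad\hat R=\tau^LR .$$

By Lemmas 1 and 3, $(\hat X,P,\hat E)$ is bounded for $t\ge1$. Suppose it tends to $(X',P',E')$ along a sequence of times going to infinity. Along that sequence,

$$Y/\tau=(\tau^{-L/2}W)^{2/L}\to\operatorname{diag}(X'^{2/L},0). \tag{10}$$

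So every such limit point satisfies

$$W':=\begin{pmatrix}X'&P'\\P'^\top&E'\end{pmatrix}\succeq0,\qquad \Pi_\Lambda P'=B,\qquad\operatorname{tr}X'^{2/L}=\nu,\qquad\|E'\|^2\le\nu. \tag{11}$$

**Lemma 4.** *Assume (7). Suppose that along some $t_k\to\infty$ we have $\delta\to0$ and $(\hat X,P,\hat E,\hat R)\to(\bar X,\bar P,\bar E,\bar R)$. Let $\bar P=U\Sigma V^\top$ be a compact singular value decomposition. Then*

$$\bar X=U\Sigma^{\frac{2L}{L+1}}U^\top,\qquad\bar E=V\Sigma^{\frac2{L+1}}V^\top,\qquad\nu=\operatorname{tr}\Sigma^p=\|\bar E\|^2,$$

*and $-\bar R=U\Sigma^{p-1}V^\top+Z$ with $U^\top Z=0$ and $ZV=0$. In particular, $\bar P$ is $p$-stationary.*

*Proof.* By Lemma 2(c), $\|\tau^L(GW+\lambda Y)\|\le\delta$. By Lemma 3, $\tau^{L+1}\lambda\to1$. Using (4) and (10), pass to the limit in the two diagonal blocks, and in the bottom-left block divided by $\tau^{L/2}$:

$$\bar R\bar P^\top=-\bar X^{2/L},\qquad\bar R^\top\bar P=-\bar E^2,\qquad\bar X\bar R=-\bar P\bar E. \tag{12}$$

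The first two products are symmetric, so

$$\bar X^{2/L}\bar P=-\bar P\bar R^\top\bar P=\bar P\bar E^2 .$$

By functional calculus, $\bar X^{a/L}\bar P=\bar P\bar E^a$ for all $a>0$. Multiplying the third equation of (12) by $\bar P^\top$, on the right and on the left respectively, yields

$$\bar X^{1+2/L}=\bar X^{1/L}\bar P\bar P^\top,\qquad\bar E^{L+2}=\bar P^\top\bar P\bar E .$$

The range inclusions of Lemma 1 allow cancellation, so $\bar P\bar P^\top=\bar X^{1+1/L}$ and $\bar P^\top\bar P=\bar E^{L+1}$. This gives the formulas for $\bar X$ and $\bar E$, and (11) gives $\nu$.

The first two equations of (12) now read $\bar RV=-U\Sigma^{p-1}$ and $\bar R^\top U=-V\Sigma^{p-1}$. This is the stated form of $\bar R$, which is supported on $\Lambda$. ∎

**Lemma 5.** *In the setting of Lemma 4, let $(X',P',E')$ be any limit point of $(\hat X,P,\hat E)$. Suppose either (i) $X'=\bar X$, or (ii) $L=2$ and $Z=0$. Then $(X',P',E')=(\bar X,\bar P,\bar E)$.*

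*Proof.* Let $K=U\Sigma^{\frac{1-L}{L+1}}V^\top$, so that

$$\bar XK=\bar P,\qquad K^\top\bar XK=\bar E,\qquad K\bar E=U\Sigma^{p-1}V^\top .$$

With $T=\begin{pmatrix}K\\-I\end{pmatrix}\bar E^{1/2}$,

$$0\le\operatorname{tr}(T^\top W'T)=\langle K\bar EK^\top,X'\rangle-2\langle K\bar E,P'\rangle+\langle\bar E,E'\rangle. \tag{13}$$

We evaluate the three inner products.

- In case (i), the first equals $\nu$. In case (ii), $K\bar EK^\top=UU^\top$, so it is at most $\operatorname{tr}X'=\nu$, with equality only if the range of $X'$ lies in that of $U$.
- In both cases $\langle Z,P'\rangle=0$; in case (i) this is because the columns of $P'$ lie in the range of $U$. Since $P'$ and $\bar P$ agree on $\Lambda$, the second equals $\langle-\bar R,P'\rangle=\langle-\bar R,\bar P\rangle=\nu$.
- By (11) and Cauchy–Schwarz, the third is at most $\nu$, with equality only if $E'=\bar E$.

So (13) forces equality throughout. Thus $E'=\bar E$, the range of $X'$ lies in that of $U$, and $W'T=0$.

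The rows of $P'$ lie in the range of $E'=\bar E$, as do those of $K$. Hence $W'T=0$ gives $X'K=P'$ and $P'^\top K=\bar E$. It follows that $K^\top X'K=K^\top\bar XK$. Since $K$ has the same range as $U$, we get $X'=\bar X$, and then $P'=\bar XK=\bar P$. ∎

### A.3 Proof of Theorem 1

Here $Y=W$ and $\tau^3=6t$.

*Step 1: $X$ stays positive definite, uniformly in time.* Let $\beta>0$ be the least eigenvalue of $W(0)$, and put $H=W-\beta J$. Since $GJ+JG=-2\operatorname{diag}(0,E)$,

$$\dot H=-(GH+HG)+2\beta\operatorname{diag}(0,E).$$

Let $\Psi$ solve $\dot\Psi=G\Psi$ with $\Psi(0)=I$. Then $\frac d{dt}(\Psi^\top H\Psi)\succeq0$. Since $H(0)\succeq0$ and $\Psi$ is invertible, $H(t)\succeq0$. In particular $X\succeq\beta I$ for all $t$.

*Step 2: a formula for the residual.* The matrix $XR+PE$ is the top-right block of $WG$. The matrix $X^{-1/2}(I_n\ \ 0)W^{1/2}$ has orthonormal rows. So Lemma 2(b) gives

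$$\|X^{-1/2}(XR+PE)\|\le\|W^{1/2}G\|\le g .$$

Therefore

$$R=-X^{-1}PE+\Delta,\qquad\|\Delta\|\le g/\sqrt\beta. \tag{14}$$

Together with Lemma 1 and $N\ge\beta$, this proves (7). Lemma 3 applies, and with Lemmas 1 and 2(c) it gives, for $t\ge1$,

$$\|\Delta\|\le C(1+\delta)\tau^{-5/2},\qquad\|X^{-1}P\|\le C\tau^{-1/2}. \tag{15}$$

*Step 3: the determinant bounds the residual.* Let

$$Q=\hat X^{-1}P\hat E^{1/2}=\tau^{3/2}X^{-1}PE^{1/2}.$$

From $\dot X=-(RP^\top+PR^\top)$, (14) and (15),

$$\frac d{dt}\log\det X=-2\langle R,X^{-1}P\rangle\ge\frac{\|Q\|^2}{3t}-\frac{C(1+\delta)}t .$$

On the other hand $\det X\le N^n\le C(1+t)^n$. Integrating and using Lemma 3, there is $C_0$ such that

$$\int_1^s\|Q\|^2\,\frac{dt}t\le C_0\log s\qquad\text{for all }s\ge2 .$$

By Markov's inequality, the set of times with $\|Q\|^2\le2C_0$ has infinite measure under $dt/t$. Since $\delta^2$ is integrable under this measure, there are $t_k\to\infty$ along which $\delta\to0$ and $Q$ is bounded. Pass to a subsequence on which $(\hat X,P,\hat E,Q)\to(\bar X,\bar P,\bar E,\bar Q)$. By (14) and (15),

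$$\hat R=-Q\hat E^{1/2}+\tau^2\Delta\ \longrightarrow\ \bar R=-\bar Q\bar E^{1/2}.$$

*Step 4: global optimality.* Lemma 4 applies. The range of $\bar E$ is that of $V$, so $\bar R=\bar RVV^\top$, and hence $Z=ZVV^\top=0$. Thus $U\Sigma^{1/3}V^\top$ is supported on $\Lambda$.

Up to the factor $4/3$, this matrix is the gradient at $\bar P$ of the convex function $\|\cdot\|_{S_{4/3}}^{4/3}$. It is orthogonal to every difference of completions, so $\bar P=P_*$.

By Lemma 5(ii), the bounded curve $(\hat X,P,\hat E)$ has a single limit point. It therefore converges to the limit given by Lemma 4. ∎

### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $W'\succeq0$ have $\ell(W')\le\ell(t)$. Its off-diagonal block is within distance $\sqrt{\ell(t)}$ of a completion. By Lemma 1, uniformly over such $W'$,

$$\operatorname{tr}W'\cdot\sqrt{2\ell(t)}\ge\|P_*\|_{S_{4/3}}^2-o(1).$$

By Lemmas 3 and 4,

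$$\operatorname{tr}W(t)\cdot\sqrt{2\ell(t)}\to\nu^{3/2}=\|P_*\|_{S_{4/3}}^2 .$$

The nuclear norm of a positive semidefinite matrix is its trace, and $W(t)$ is itself admissible. The claim follows. ∎

*Corollary 2.* Let $ab^\top$ be a completion, and put $z_s=(sa,\,b/s)$. The matrix $z_sz_s^\top$ has distance $\|b\|^2/s^2$ from $\mathcal S$, and its loss tends to zero as $s\to\infty$. Since $B\ne0$, the infimal rank is exactly one. By Theorem 1,

$$(6t)^{-1/3}W(t)\to\operatorname{diag}\big((P_*P_*^\top)^{2/3},0\big). \tag{16}$$

In case 1, non-zero products $a_ib_j$ on a connected graph determine $ab^\top$, so it is the only rank one completion. If it equaled $P_*$, then $U\Sigma^{1/3}V^\top$ would be a non-zero multiple of $ab^\top$. That matrix has no zero entries, so it is not supported on $\Lambda$, contradicting Step 4 above. Hence $P_*$ has rank at least two, and (16) gives $\sigma_2(W(t))\to\infty$.

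In case 2, the identity satisfies the optimality condition, so $P_*=I$. Effective rank is scale invariant and continuous away from zero, so by (16) it tends to $n=d/2$. ∎

### A.5 Proof of Proposition 1

We use Puiseux's theorem with parameters [17], in the following form. Let $f$ be a semialgebraic function on $\mathcal O\times(0,1)$, with $\mathcal O$ an open ball. After shrinking $\mathcal O$, and for small $s$, either $f\equiv0$ or

$$f(B,s)=s^{j/q}h(B,s^{1/q}),$$

where $j$ and $q\ge1$ are integers and $h$ is analytic and nowhere zero near $\mathcal O\times\{0\}$. In either case, at a fixed $B\in\mathcal O$,

$$\|\nabla_Bf\|\le C|f|\qquad\text{as }s\to0. \tag{17}$$

The irregular observations form a semialgebraic subset of $\mathbb R^\Lambda$. If this set has positive measure, it contains a ball $\mathcal O$. By semialgebraic choice, there are semialgebraic functions of $(B,s)\in\mathcal O\times(0,1)$ giving a unit-norm $A$ supported on $\Lambda$, and a full singular value decomposition $P=O_1\Sigma O_2^\top$, such that

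$$\|\Pi_\Lambda P-B\|\le s,\qquad\|AP^\top\|+\|A^\top P\|\le s .$$

Shrink $\mathcal O$ so that (17) holds for every entry of $O_1$, $O_2$, $\Sigma$ and $\Pi_\Lambda P-B$. Fix $B\in\mathcal O$, and let $\partial$ denote the derivative with respect to $B$ in the direction $A(B,s)$.

By (17), $\Pi_\Lambda\partial P=A+O(s)$. Also by (17), $\partial O_1$ and $\partial O_2$ are bounded, and $\partial\Sigma$ is a bounded diagonal matrix times $\Sigma$. Hence $\partial P=K_1P+PK_2$, with $K_1,K_2$ bounded as $s\to0$. Then

$$1+O(s)=\langle A,\partial P\rangle=\langle AP^\top,K_1\rangle+\langle P^\top A,K_2\rangle=O(s),$$

a contradiction. ∎

### A.6 Proof of Theorem 2

For $t\ge t_0$ we have $\|R\|\le c_B$. Regularity with $A=R$, together with (4) and Lemma 2(b), gives

$$c_B\|R\|\le\|RP^\top\|+\|R^\top P\|\le2g\sqrt N+\|E\|^2 .$$

This implies (7), so Lemma 3 applies.

The diagonal blocks of $\tau^L(GW+\lambda Y)$ have norm at most $\delta$, while $\tau^L\lambda Y$ and $\hat E$ are bounded. Hence

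$$c_B\|\hat R\|\le\|\hat RP^\top\|+\|\hat R^\top P\|\le2\delta+C .$$

By Lemma 3 there are $t_k\to\infty$ along which $\delta\to0$. Along them $\hat R$ is bounded, so Lemma 4 applies on a subsequence. It gives a $p$-stationary $\bar P$, the stated forms of $\bar X$ and $\bar E$, and $\nu=\|\bar P\|_{S_p}^p$.

Grandjean's theorem [6] states that if a gradient trajectory $\theta(t)$ of a $C^2$ semialgebraic function on Euclidean space satisfies $\|\theta(t)\|\to\infty$, then $\theta(t)/\|\theta(t)\|$ converges. Our $\phi$ is a polynomial. By balancedness, $\theta=(W_1,\dots,W_L)$ has $\|\theta\|^2=LN\sim L\nu\tau$. So $W/\|\theta\|^L$ converges, and hence so does $\hat X$, necessarily to $\bar X$.

Lemma 5(i) now gives convergence of $(\hat X,P,\hat E)$. The limit of the loss is given by Lemma 3. ∎

### A.7 Proof of Proposition 2

*Part 1.* Put $\epsilon=1/\alpha$. Dividing $W$ by $\alpha$ and rescaling time gives the flow from $I$ with observations $\epsilon B$, and multiplies the loss by $\epsilon^2$. We work with this flow, and suppose for contradiction that $\ell\ge\eta\epsilon^2$ for all $t$. Constants below depend only on $B,\eta,L$ and $d$.

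Let $W_\circ=\operatorname{diag}(I_n,0)$. When $\epsilon=0$, the flow is $\operatorname{diag}(I_n,e(t)I_m)$ with $\dot e=-Le^{3-2/L}$, and it tends to $W_\circ$. Fix a small $\gamma>0$. By continuous dependence, there is $t_1$ such that for all small $\epsilon$,

$$\|W(t_1)-W_\circ\|\le\gamma,\qquad\ell(t_1)\le\gamma .$$

Consider $t\ge t_1$ for as long as $\|W-W_\circ\|\le1/2$. Then $X\succeq I/2$ and $N\le C$. The bottom-left block of (4), with Lemmas 1 and 2(b), gives

$$\|R\|\le C(g+\ell^{3/4}).$$

Next take the trace of the bottom-right block of $GW=(GW^{1-1/L})W^{1/L}$. By Cauchy–Schwarz and Lemma 2,

$$\langle R,P\rangle+\|E\|^2\le g\,(\operatorname{tr}Y_{22})^{1/2}\le Cg\,\ell^{1/(2L)} .$$

Since $\langle R,P\rangle=\|R\|^2+\epsilon\langle R,B\rangle$ and $\epsilon\le\sqrt{\ell/\eta}$, the two estimates yield

$$\ell\le Cg\,\ell^{1/(2L)}+C\ell^{5/4}.$$

For small $\gamma$ this gives $g\ge c\,\ell^{1-1/(2L)}$. Therefore

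$$\int_{t_1}^t g\,dt'=\int_{t_1}^t\frac{-\dot\ell}g\,dt'\le C\gamma^{1/(2L)} .$$

In this region $\|\dot W\|\le Cg$, so for small $\gamma$ the flow never leaves it. But then $-\dot\ell=g^2$ is bounded below by a positive number forever, which is impossible.

*Part 2.* All blocks are scalars, and $P=1+R$ is bounded. Since $\int g^2\,dt<\infty$ and $N\le C(1+t)$, there are $t_k\to\infty$ with $g^2N\to0$. Along them $GW\to0$. By (4) and (5),

$$E\to0,\qquad RP\to0,\qquad RX+EP\to0 .$$

If the loss had a positive limit, then $R$ would stay away from zero along $t_k$. This would force $P\to0$ and $X\to0$, and hence $M\to0$. But $M(0)=0$ and $\dot M=2E^2>0$, a contradiction. ∎
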